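# Rank-independent Cheeger inequalities for the nonuniform hypergraph Laplacian tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized Laplacian tensor of a nonuniform hypergraph can now be applied to vectors at scale, but it has been unclear what its eigenvalues say about clusters. We show that they measure the *geometric conductance* $\eta$ of sets of hyperedges, defined through the geometric mean of the fraction of each vertex's degree that such a set retains. Let $k$ be the maximum hyperedge size. At every tensor order $r\ge k$, the smallest $H$-eigenvalue of each principal subtensor lies between $\eta^2/4$ and $\eta$. At every even order $r\geq 2k$, each variational $H$-eigenvalue satisfies a two-sided Cheeger inequality, with absolute constants, in terms of a min-max form of $\eta$. For connected hypergraphs at these even orders, we approximate the second variational eigenvalue within a factor logarithmic in the input size, in randomized polynomial time. We also prove that no conductance defined by cardinality-based vertex cuts admits such an inequality, and that estimates of this eigenvalue from the weighted clique expansion must lose a factor $\Omega(k)$ when repeated hyperedges are allowed.

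## 1. Introduction

Spectral clustering of graphs rests on Cheeger's inequality: the second eigenvalue of the normalized Laplacian lies between $\phi^2/2$ and $2\phi$, where $\phi$ is the conductance [9]. For hypergraphs, what can be said depends on the operator. The usual Laplacian matrices belong to graph reductions of the hypergraph [1]. They inherit the graph inequality, but lose a factor of the rank when compared with hypergraph conductance [16]. Nonlinear diffusion operators and $p$-Laplacians avoid the reduction, and are built around a cut function chosen in advance [6, 17].

The Laplacian tensor comes with no such cut function. Banerjee, Char, and Mondal [3] defined it for nonuniform hypergraphs by repeating vertices until all hyperedges have a common length $r$. Aksoy, Amburg, and Young [2] made computation with it practical and used it for clustering. They asked which structural features their clustering detects, and noted the lack of an analogue of Cheeger's inequality that would explain it. The closest results we know concern the analytic connectivity. Li, Cooper, and Chang [18] compare it with the isoperimetric number of a $k$-uniform hypergraph, with a factor $k/2$ in the upper bound. Guha, Pydi, Paria, and Dukkipati [15] extend this to the nonuniform tensor, and also lose the ratio of the largest to the smallest hyperedge size in the lower bound. A Cheeger inequality is also known for a different tensor attached to even-uniform hypergraphs [8]. Dependence on the rank matters here, since the ranks of the datasets in [2] run from 22 to over 60,000.

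In this work, we remove that dependence by identifying the quantity the tensor measures. It is a property of sets of *hyperedges*. For a nonempty set $F$ of hyperedges, let $d_F(v)$ be the degree of $v$ in $F$, and put

$$
\eta(F)=1-\prod_{v:\,d_F(v)>0}\left(\frac{d_F(v)}{d(v)}\right)^{d_F(v)/\mathrm{Vol}(F)},\qquad \mathrm{Vol}(F)=\sum_v d_F(v). \tag{1.1}
$$

Let $\eta[T]$ be the least such value inside a vertex set $T$, and let $\Lambda[T]$ be the smallest $H$-eigenvalue of the principal subtensor on $T$. For every hypergraph of rank $k$ and every order $r\ge k$, including the order $r=k$ used in [2, 3], we prove (Theorem 3.5)

$$
\tfrac14\,\eta[T]^2\le \Lambda[T]\le \eta[T].
$$

For even $r\ge k$, the variational $H$-eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the whole tensor satisfy (Theorem 3.8)

$$
\tfrac16\left(1-\tfrac kr\right)\widehat\eta_q^{\,2}\le\lambda_q\le 2\,\widehat\eta_q .
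$$

Here $\widehat\eta_q$ is a min-max form of $\eta$. In particular, $\widehat\eta_2$ is the best value achieved simultaneously by two vertex-disjoint sets of hyperedges. Once $r\ge 2k$, the constants depend on neither the rank nor the index $q$. To our knowledge, both inequalities are new even for uniform hypergraphs.

We then turn to clustering. For connected $H$ and even $r\ge2k$, we approximate $\lambda_2$ within a factor $O(\log \mathrm{Vol}(H))$ in randomized polynomial time, and produce corresponding clusters (Theorem 4.1). Four constructions show why the results take this form. No cardinality-based cut function can replace $\eta$. The weighted clique expansion determines $\lambda_2$ no better than within a factor $\Omega(k)$, when hyperedges may repeat. For $q\ge3$, a small $\lambda_q$ does not give $q$ disjoint clusters. Finally, the lower bound on $\lambda_2$ can degenerate when $r=k$.

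Section 2 fixes notation. Section 3 proves the Cheeger inequalities. Section 4 gives the algorithm and the four constructions, and Section 5 lists open problems.

## 2. Preliminaries

A *hypergraph* $H=(V,E)$ has $n$ vertices and $m$ hyperedges. Hyperedges have at least two vertices and may be repeated, and every vertex lies in some hyperedge. We write $E(v)$ for the hyperedges containing $v$, $d(v)=|E(v)|$ for the degree, $k=\max_e|e|$ for the *rank*, and $\mathrm{Vol}(H)=\sum_e|e|$. The degree vector is $d$, and $x^{[s]}$ and $\odot$ denote elementwise power and product. Logarithms are natural, and $0\log 0=0$.

Unlike [2], we keep the order of the tensor separate from the rank.

**Definition 2.1 (Adjacency and Laplacian tensors [2, 3]).** Let $r\ge k$. The set $\beta(e)$ of *blowups* of $e$ consists of the words $i_1\dots i_r\in e^r$ that use every vertex of $e$. The order $r$ *adjacency tensor* $\mathcal A$ is obtained by adding $|e|/|\beta(e)|$ at each position in $\beta(e)$, for each $e\in E$. The *normalized Laplacian tensor* $\mathcal L$ is the symmetric tensor with form

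$$\mathcal Lz^r=\sum_v z_v^r-\mathcal A\,(d^{[-1/r]}\odot z)^r .$$

A real number $\lambda$ is an *$H$-eigenvalue* of $\mathcal L$ if $\mathcal Lz^{r-1}=\lambda z^{[r-1]}$ for some real $z\ne0$. Substituting $z=d^{[1/r]}\odot x$ turns $\mathcal Lz^r$ into

$$
Q(x)=\sum_{e}Q_e(x),\qquad Q_e(x)=\sum_{v\in e}x_v^r-|e|\;\mathbb E\,[x_{i_1}\cdots x_{i_r}],
$$

where $i_1\dots i_r$ is a uniformly random blowup of $e$. For nonzero $x$, with $x\ge0$ or $r$ even, let $R(x)=Q(x)/\sum_v d(v)x_v^r$.

We use two kinds of eigenvalues. For nonempty $T\subseteq V$, let

$$\Lambda[T]=\min\{R(x): x\ge0,\ x\neq 0,\ \mathrm{supp}\,x\subseteq T\}.$$

The largest $H$-eigenvalue of a symmetric nonnegative tensor is the maximum of its form over nonnegative unit vectors in $\ell_r$ [20]. Hence $\Lambda[T]$ is the smallest $H$-eigenvalue of the principal subtensor of $\mathcal L$ on $T$.

The *genus* of a compact set $X=-X\subset\mathbb R^V\setminus\{0\}$ is the least $j$ for which there is an odd continuous map $X\to\mathbb R^j\setminus\{0\}$. Let $\Gamma_q$ be the family of such sets of genus at least $q$. It contains the unit sphere of every $q$-dimensional subspace, and it is closed under images by odd continuous maps that avoid $0$. For even $r$, the *variational eigenvalues* are

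$$\lambda_q=\inf_{X\in\Gamma_q}\max_{x\in X}R(x),\qquad 1\le q\le n .$$

By the Lusternik–Schnirelmann theorem [23], these are critical values of $Q$ on the smooth manifold $\sum_v d(v)x_v^r=1$, so they are $H$-eigenvalues of $\mathcal L$. For $r=2$ they are the usual eigenvalues.

**Definition 2.2 (Geometric conductance).** A *cluster* is a nonempty set $F\subseteq E$, and $V(F)$ is the union of its hyperedges. Clusters are *disjoint* if their vertex sets are. The *geometric conductance* of $F$ is $\eta(F)$ from (1.1). Equivalently,

$$\eta(F)=1-\exp(-h(F)),\qquad h(F)=\frac1{\mathrm{Vol}(F)}\sum_{v\in V(F)}d_F(v)\log\frac{d(v)}{d_F(v)} .$$

For nonempty $T\subseteq V$, let $\eta[T]=\min\{\eta(F):V(F)\subseteq T\}$, with $\eta[T]=1$ if $T$ contains no hyperedge.

For example, if one vertex of a hyperedge $e$ has degree $D$ and the others have degree 1, then $\eta(\{e\})=1-D^{-1/|e|}$.

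**Definition 2.3.** Let $\omega$ be a real function on nonempty subsets of $V$ that is nonincreasing under inclusion, and set $\omega[\emptyset]=\infty$. For $1\le q\le n$, let

$$
\omega_q=\min_{T_1,\dots,T_q\text{ disjoint}}\ \max_i\omega[T_i],\qquad
\widehat\omega_q=\min_{X\in\Gamma_q}\max_{x\in X}\ \min\big\{\omega[\{x>0\}],\ \omega[\{x<0\}]\big\}.
$$

The extrema are attained because $\omega$ takes finitely many values. This defines $\Lambda_q$, $\eta_q$, and $\widehat\eta_q$. For $\tau<1$, we have $\eta_q\le\tau$ exactly when there are $q$ disjoint clusters of geometric conductance at most $\tau$. Min-max constants like $\widehat\omega_q$ are used for graph $p$-Laplacians in [26]; see also [24].

## 3. Cheeger inequalities for the Laplacian tensor

The proof has three steps. We first compare $Q$ with an energy that does not depend on $r$. We then move from vertices to hyperedges, where this energy becomes an entropy and can be rounded with no loss in the rank. Finally, we pass from nonnegative vectors to the variational eigenvalues.

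### 3.1. Blowups and geometric means

For $y\in\mathbb R^V_{\ge0}$, let

$$
g_e(y)=\prod_{v\in e}y_v^{1/|e|},\qquad K_e(y)=\sum_{v\in e}y_v-|e|\,g_e(y),\qquad K(y)=\sum_eK_e(y).
$$

The function $K$ is convex and homogeneous of degree one, hence subadditive, and $0\le K(y)\le\langle d,y\rangle$. Let $\mu[T]$ be the minimum of $K(y)/\langle d,y\rangle$ over nonzero $y\ge0$ supported in $T$.

We need an elementary inequality, which we prove by the equal variable method [10].

**Lemma 3.1.** *For $\ell\ge2$ and $z\in\mathbb R^\ell_{\ge0}$,*

$$2\Big(\frac1\ell\sum_i z_i\Big)^\ell\le\frac1\ell\sum_i z_i^\ell+\prod_i z_i .$$

*Proof.* For $\ell=2$ this is an identity, so let $\ell\ge3$ and $z\neq0$. We may assume that $z$ minimizes $\sum z_i^\ell$ among nonnegative vectors with the same sum and product.

Suppose three coordinates satisfy $z_1\le z_2<z_3$, and write $\prod_{i\le3}(t-z_i)=t^3-a_1t^2+a_2t-a_3$. After a small increase of $a_2$, the cubic still has three nonnegative roots. If $z_2>0$, this follows from its signs at $0$, $z_2$, $(z_2+z_3)/2$, and $\infty$. If $z_2=0$, it follows from the quadratic formula. The sum and product of the roots do not change. Their power sums $P_j$ satisfy

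$$\log(1-a_1t+a_2t^2-a_3t^3)=-\sum_{j\ge1}P_jt^j/j.$$

Thus $\partial P_\ell/\partial a_2$ is $-\ell$ times the coefficient of $t^{\ell-2}$ in $\prod_{i\le3}(1-z_it)^{-1}$. This is negative, contradicting minimality.

After scaling and reordering, we therefore have $z=(1-s,1,\dots,1)$ with $0\le s\le1$. The right side minus the left side is

$$f(s)=\frac{\ell-1+(1-s)^\ell}{\ell}+1-s-2(1-s/\ell)^\ell .$$

We have $f(0)=f'(0)=0$ and

$$f''(s)=(\ell-1)\big[(1-s)^{\ell-2}-\tfrac2\ell(1-s/\ell)^{\ell-2}\big].$$

Since $(1-s)/(1-s/\ell)$ decreases, $f$ is first convex and then concave. It is nonnegative on the convex part. It is nonnegative on the concave part because $f(1)=(1-1/\ell)\big(1-2(1-1/\ell)^{\ell-1}\big)\ge0$. ∎

Throughout, let $\sigma=1-k/r$.

**Lemma 3.2.** *Let $e\in E$ and $r\ge k$.*

*(a) If $x\ge0$ and $y=x^{[r]}$, then $\frac12K_e(y)\le Q_e(x)\le K_e(y)$, with equality on the right when $|e|=r$.*

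*(b) If $r$ is even, $x\in\mathbb R^V$, and $y^\pm_v=\max\{\pm x_v,0\}^r$, then*

$$\frac\sigma3\big(K_e(y^+)+K_e(y^-)\big)\le Q_e(x)\le2\big(K_e(y^+)+K_e(y^-)\big).$$

*Proof.* Write $\ell=|e|$, $y=x^{[r]}$, $a=\frac1\ell\sum_{v\in e}y_v$, and $\Pi=x_{i_1}\cdots x_{i_r}$. If $x$ vanishes somewhere on $e$, then $\Pi$ and all the geometric means are zero, and both claims hold. Assume it does not.

(a) Each $i_j$ is uniform on $e$, so Jensen's inequality gives $\mathbb E\,\Pi\ge g_e(y)$, with equality if $\ell=r$. This is the upper bound.

For the lower bound, let $P(x)$ be the probability that $r$ independent draws from $e$, with probabilities proportional to $x$, include every vertex. Then

$$\mathbb E\,\Pi=\Big(\frac1\ell\sum_{v\in e}x_v\Big)^r\,\frac{P(x)}{P(\mathbf 1)} .$$

Given that exactly $j\ge1$ draws fall in $\{u,v\}$, both vertices appear with probability $1-s^j-(1-s)^j$, where $s=x_u/(x_u+x_v)$. This is largest at $s=1/2$, so averaging two coordinates of $x$ does not decrease $P$. Repeatedly averaging the largest and smallest coordinates gives $P(x)\le P(\mathbf 1)$ in the limit. By the power mean inequality and Lemma 3.1,

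$$\mathbb E\,\Pi\le\Big(\frac1\ell\sum_{v\in e}y_v^{1/r}\Big)^r\le\Big(\frac1\ell\sum_{v\in e}y_v^{1/\ell}\Big)^\ell\le\frac{a+g_e(y)}2 .$$

(b) If $x$ has one sign on $e$, apply (a). Otherwise $K_e(y^+)+K_e(y^-)=\ell a$. The AM–GM inequality gives $|\Pi|\le\frac1r\sum_jy_{i_j}$. Hence $|\mathbb E\,\Pi|\le a$, which is the upper bound. Since the positions of a blowup are exchangeable, it also gives

$$\mathbb E\,\Pi\le\mathbb E\,[y_{i_1}\mathbf 1_{\Pi>0}].$$

It therefore suffices to show that $\mathbb P(\Pi<0\mid i_1=v)\ge\sigma/3$ for each $v\in e$.

Choose $u\in e$ with $x_ux_v<0$. Condition on $i_1=v$, on the set $I$ of positions holding $u$ or $v$, and on the letters outside $I$. Put $j=|I|$. The positions holding $u$ form a uniformly random nonempty subset of $I\setminus\{1\}$, and the sign of $\Pi$ alternates with the size of this subset. There are $2^{j-2}$ odd choices and $2^{j-2}-1$ even choices. So if $j\ge3$, each sign has conditional probability at least $1/3$.

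We have $j\ge3$ whenever the first letter of the word is repeated. At most $\ell$ positions hold unrepeated letters, so this has probability at least $1-\ell/r\ge\sigma$. By symmetry, the probability is unchanged by conditioning on $i_1=v$. ∎

### 3.2. Entropy approach

Cheeger inequalities are usually proved by thresholding a function on the vertices. We instead threshold the numbers $g_e(y)$ on the hyperedges. For $p\in\mathbb R^E_{\ge0}$, define

$$
\bar p_v=\frac1{d(v)}\sum_{e\in E(v)}p_e,\qquad |p|=\sum_e|e|\,p_e=\langle d,\bar p\rangle,\qquad
\mathrm{Ent}(p)=\sum_v\sum_{e\in E(v)}p_e\log\frac{p_e}{\bar p_v}.
$$

The function $\mathrm{Ent}$ is nonnegative, convex, and homogeneous of degree one. For $p\ne0$, let $J(p)=\mathrm{Ent}(p)/|p|$. Note that $J(\mathbf 1_F)=h(F)$.

The next lemma is a form of the entropy characterization of the spectral radius [7, 13].

**Lemma 3.3.** *(a) If $p\ge0$ is nonzero, then $K(\bar p)/\langle d,\bar p\rangle\le1-\exp(-J(p))$.*

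*(b) If $y\ge0$ and the vector $p_e=g_e(y)$ is nonzero, then $1-\exp(-J(p))\le K(y)/\langle d,y\rangle$.*

*Proof.* (a) Jensen's inequality with weights $|e|p_e/|p|$ gives

$$\sum_e|e|\,g_e(\bar p)\ge|p|\exp\Big(\sum_{e:\,p_e>0}\frac{|e|p_e}{|p|}\log\frac{g_e(\bar p)}{p_e}\Big)=|p|\exp(-J(p)).$$

(b) When $p_e>0$ we have $|e|\log p_e=\sum_{v\in e}\log y_v$. Using this and Jensen's inequality,

$$\mathrm{Ent}(p)=\sum_{v:\,\bar p_v>0}d(v)\bar p_v\log\frac{y_v}{\bar p_v}\le|p|\log\frac{\langle d,y\rangle}{|p|}.$$

The claim follows because $|p|=\langle d,y\rangle-K(y)$. ∎

> **Edge-Sweep: rounding hyperedge weights**
>
> **Data:** hypergraph $H$, nonzero $p\in\mathbb R^E_{\ge0}$.
> **Result:** a cluster contained in $\mathrm{supp}\,p$.
>
> 1. Sort the hyperedges by decreasing $p_e$.
> 2. Insert them in this order, maintaining the degrees $d_F(v)$ and the value $h(F)$.
> 3. Return the nonempty level set $F_t=\{e:p_e>t\}$, $t\ge0$, with least $h(F_t)$.

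Edge-Sweep uses $O(\mathrm{Vol}(H)+m\log m)$ arithmetic operations and evaluations of logarithms. Its analysis is the main step of the proof.

**Lemma 3.4.** *The cluster $F$ returned by Edge-Sweep satisfies $h(F)-\log(1+h(F))\le J(p)$. Consequently, with $\eta=\eta(F)$,*

$$\tfrac12\eta^2\le\eta+(1-\eta)\log(1-\eta)\le1-\exp(-J(p)).$$

*Proof.* Fix $v$ with $\bar p_v>0$. Let $p^*$ be the step function on $(0,1)$ that takes the values $p_e$, $e\in E(v)$, in nonincreasing order on intervals of length $1/d(v)$. Let $a_v(t)=d_{F_t}(v)/d(v)$, the length of the interval on which $p^*>t$. Since $a\log\frac1a=\int_0^a(\log\frac1u-1)\,du$, Fubini's theorem gives

$$\int_0^\infty a_v(t)\log\frac1{a_v(t)}\,dt=\int_0^1p^*(u)\Big(\log\frac1u-1\Big)du. \tag{3.1}$$

The left side is known as the cumulative residual entropy [22].

For $0\le\theta<1$, both $p^*/\bar p_v$ and $(1-\theta)u^{-\theta}$ are probability densities on $(0,1)$. Their relative entropy is nonnegative, so

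$$\int_0^1p^*\log\frac{p^*}{\bar p_v}\,du\ \ge\ \theta\int_0^1p^*(u)\Big(\log\frac1u-1\Big)du+\bar p_v\big(\theta+\log(1-\theta)\big).$$

Substitute (3.1), multiply by $d(v)$, and sum over $v$. With $h=h(F)$, we have

$$\sum_vd(v)a_v(t)\log\frac1{a_v(t)}\ge h\,\mathrm{Vol}(F_t),\qquad\int_0^\infty\mathrm{Vol}(F_t)\,dt=|p|.$$

Hence $J(p)\ge\theta h+\theta+\log(1-\theta)$. The choice $\theta=h/(1+h)$ proves the first claim. The second follows from

$$1-(1+h)\exp(-h)=\eta+(1-\eta)\log(1-\eta)=\sum_{j\ge2}\frac{\eta^j}{j(j-1)}. \qquad ∎$$

**Theorem 3.5 (Cheeger inequality for principal subtensors).** *Let $H$ have rank $k$, let $r\ge k$, and let $T\subseteq V$ be nonempty. With $\eta=\eta[T]$,*

$$\tfrac12\eta^2\le\eta+(1-\eta)\log(1-\eta)\le\mu[T]\le\eta\qquad\text{and}\qquad\tfrac12\mu[T]\le\Lambda[T]\le\mu[T].$$

*In particular, $\frac14\eta[T]^2\le\Lambda[T]\le\eta[T]$, and $\frac14\eta_q^2\le\Lambda_q\le\eta_q$ for $1\le q\le n$. If $H$ is $r$-uniform, then $\Lambda[T]=\mu[T]$.*

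*Proof.* The comparison of $\Lambda$ with $\mu$ is Lemma 3.2(a). If $T$ contains no hyperedge, then $\mu[T]=\eta=1$. Otherwise, apply Lemma 3.3(a) to the indicator of an optimal cluster in $T$. This gives $\mu[T]\le\eta<1$.

Let $y$ attain $\mu[T]$ and put $p_e=g_e(y)$. Then $p$ is nonzero and supported on hyperedges inside $T$. Lemmas 3.3(b) and 3.4 give the lower bound, because $\eta+(1-\eta)\log(1-\eta)$ increases with $\eta$. ∎

Both exponents are best possible. If $T$ is a hyperedge of a regular $r$-uniform hypergraph, then $\Lambda[T]=\eta[T]$. If $r=2$ and $T$ is the interior of a path on $n$ vertices, then $\Lambda[T]=\Theta(n^{-2})$ and $\eta[T]=\Theta(n^{-1})$.

The theorem is also informative when $\eta$ is close to 1. There it determines the spectral radius of a uniform hypergraph from degrees of subhypergraphs, up to a single logarithm at every rank.

**Corollary 3.6.** *Let $H$ be $r$-uniform with maximum degree $\Delta$, and let $\rho$ be the largest $H$-eigenvalue of its order $r$ adjacency tensor. Let $G=\max_F\prod_{v\in V(F)}d_F(v)^{d_F(v)/\mathrm{Vol}(F)}$, the maximum being over clusters. Then*

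$$G\le\rho\le G\,\big(1+\log(\Delta/G)\big).$$

*Proof.* Raise each degree in $V$ to $\Delta$ by adding hyperedges with one old vertex and $r-1$ new ones. In the enlarged hypergraph, $1-\mu[V]=\rho/\Delta$ and $1-\eta[V]=G/\Delta$. Apply Theorem 3.5. ∎

### 3.3. Variational eigenvalues

For nonempty $T\subseteq V$, let $b_T(x)=\max\{0,\min_{v\in T}x_v\}$. This function is continuous, and it is positive exactly when $x>0$ on $T$. A family of sets is *intersecting* if every two of its members meet. Part (b) below follows the topological method for chromatic numbers introduced by Lovász [19].

**Lemma 3.7.** *Let $\omega$ be as in Definition 2.3.*

*(a) $\widehat\omega_q\le\omega_q$.*

*(b) For $q\geq2$, the sets $T$ with $\omega[T]\le\widehat\omega_q$ cannot be divided into $q-1$ intersecting families.*

*(c) $\widehat\omega_2=\omega_2$.*

*Proof.* (a) Let $T_1,\dots,T_q$ attain $\omega_q$, and let $X$ be the unit sphere in the span of their indicator vectors. Every $x\in X$ has constant nonzero sign on some $T_i$.

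(b) Suppose $\mathcal F_1,\dots,\mathcal F_{q-1}$ is such a division, and let $X\in\Gamma_q$ attain $\widehat\omega_q$. Define an odd continuous map $\Psi:X\to\mathbb R^{q-1}$ by

$$\Psi_j(x)=\sum_{T\in\mathcal F_j}\big(b_T(x)-b_T(-x)\big).$$

For each $x\in X$, one of the sets $\{x>0\}$ and $\{x<0\}$ lies in some $\mathcal F_j$, so one term is nonzero. Terms of opposite signs cannot occur in the same sum, because $\mathcal F_j$ is intersecting. Hence $\Psi$ avoids $0$, contradicting $X\in\Gamma_q$.

(c) By (b), two of the sets with $\omega[T]\le\widehat\omega_2$ are disjoint. Combine this with (a). ∎

**Theorem 3.8 (Cheeger inequality for variational eigenvalues).** *Let $H$ have rank $k$, let $r\ge k$ be even, and let $\sigma=1-k/r$. For $1\le q\le n$,*

$$\frac\sigma3\,\widehat\mu_q\le\lambda_q\le2\widehat\mu_q,\qquad\text{and hence}\qquad\frac\sigma6\,\widehat\eta_q^{\,2}\le\lambda_q\le2\widehat\eta_q\le2\eta_q .$$

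*In particular, $\frac1{12}\eta_2^2\le\lambda_2\le2\eta_2$ for every even $r\ge2k$.*

*Proof.* Summing Lemma 3.2(b) over hyperedges gives, for every $x\ne0$,

$$R(x)\ge\frac\sigma3\cdot\frac{K(y^+)+K(y^-)}{\langle d,y^+\rangle+\langle d,y^-\rangle}\ge\frac\sigma3\min\big\{\mu[\{x>0\}],\ \mu[\{x<0\}]\big\}.$$

This proves the lower bound.

For the upper bound, let $X\in\Gamma_q$ attain $\tau=\widehat\mu_q$. For each $T$ with $\mu[T]\le\tau$, fix a vector $y^{(T)}$ attaining $\mu[T]$, and let

$$Y(x)=\sum_{T:\,\mu[T]\le\tau}b_T(x)\,y^{(T)},\qquad\Theta(x)=Y(x)^{[1/r]}-Y(-x)^{[1/r]} .$$

The vector $Y(x)$ is supported in $\{x>0\}$, so $Y(x)$ and $Y(-x)$ have disjoint supports. For $x\in X$, at least one of them is nonzero. Thus $\Theta$ is odd, continuous, and nonzero on $X$, and $\Theta(X)\in\Gamma_q$. Subadditivity gives $K(Y(\pm x))\le\tau\langle d,Y(\pm x)\rangle$. By Lemma 3.2(b), $R\le2\tau$ on $\Theta(X)$.

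The remaining claims follow from $\frac12\eta[T]^2\le\mu[T]\le\eta[T]$ and Lemma 3.7. ∎

Lemma 3.7(b) gives the higher eigenvalues a concrete meaning. Suppose $r>k$, $q\ge2$, and $\tau=\sqrt{6\lambda_q/\sigma}<1$. Then any coloring of the clusters with $\eta(F)\le\tau$ by $q-1$ colors gives two disjoint clusters the same color. In particular, every set of $q-1$ vertices is avoided by such a cluster.

We can also compare $\lambda_2$ with the classical conductance. For nonempty $S\subseteq V$, let $\phi(S)$ be the number of hyperedges cut by $S$, divided by $\sum_{v\in S}d(v)$. Let $\phi$ be the minimum of $\max\{\phi(S_1),\phi(S_2)\}$ over disjoint nonempty $S_1,S_2$.

**Corollary 3.9.** *For even $r\ge k$, we have $\frac\sigma6\phi^2\le\lambda_2\le2(k-1)\phi$.*

*Proof.* By Theorem 3.8 and Lemma 3.7(c), it suffices to show $\phi^2/2\le\mu_2\le(k-1)\phi$. Indicator vectors give the upper bound. For the lower bound we argue as in [18]. Let $M_e$ and $m_e$ be the largest and smallest entries of $y$ on $e$. Replacing both by $\sqrt{M_em_e}$ preserves $g_e(y)$, so $K_e(y)\ge(\sqrt{M_e}-\sqrt{m_e})^2$. By Cauchy–Schwarz, $\sum_e(M_e-m_e)\le\sqrt{2K(y)\langle d,y\rangle}$. Hence some nonempty level set $S\subseteq\mathrm{supp}\,y$ has $\phi(S)^2\le2K(y)/\langle d,y\rangle$. ∎

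## 4. The Laplacian tensor in clustering

We now show how to find vectors with small energy, and then compare the tensor with other approaches to hypergraph clustering.

### 4.1. Approximation algorithm

The difficulty in computing $\mu_q$ is that the $q$ vectors must have exactly disjoint supports. Setting a small coordinate to zero can be expensive, since it destroys the geometric mean on every hyperedge through that vertex. We avoid this by working with hyperedge weights, for which truncation is cheap.

The relaxation has a vector $U_s$ for each tuple $s=(s_1,\dots,s_q)\in E^q$. For any tuple of hyperedges, let $w(s)=\prod_i|s_i|$. The constraints are:

1. $\sum_sw(s)\|U_s\|^2=1$.
2. $U_s=0$ unless $s_1,\dots,s_q$ are pairwise disjoint.
3. For every $i$, the inner product $\langle U_s,U_{s'}\rangle$ is unchanged when $s_i$ and $s_i'$ are exchanged.

For $t\in E^{q-1}$, let $W^{i,t}_e$ be the vector $U_s$ whose tuple is $t$ with $e$ inserted in position $i$. For a family $W=(W_e)_{e\in E}$, let $\overline W_v$ be its average over $E(v)$. We minimize

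$$
Z=\sum_{i=1}^q\sum_{t\in E^{q-1}}w(t)\,\Phi(W^{i,t}),\qquad
\Phi(W)=\mathrm{Ent}\big((\|W_e\|^2)_e\big)+\sum_v\sum_{e\in E(v)}\|W_e-\overline W_v\|^2. \tag{4.1}
$$

This is a convex program in the Gram matrix indexed by tuples of disjoint hyperedges. If such tuples exist, the feasible region is bounded and contains a multiple $cI$ of the identity with $c\ge\mathrm{Vol}(H)^{-q}$. The ellipsoid method [14] therefore finds a feasible point within any inverse polynomial additive error in time $\mathrm{Vol}(H)^{O(q)}$. As is usual for semidefinite rounding, we describe the remaining steps in real arithmetic with Gaussian sampling.

Logarithmic approximations by semidefinite programming are known for the spectral profile of a graph [21] and for the hypergraph diffusion operator [6]. Our rounding combines conditioning, as in [4], with the Gaussian observations used in stochastic localization [11, 12].

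> **Tensor-Cluster: disjoint vectors of small energy**
>
> **Data:** connected hypergraph $H$, integer $2\le q\le n$.
> **Result:** nonzero $y^1,\dots,y^q\ge0$ with disjoint supports.
>
> 1. If $H$ has no $q$ disjoint hyperedges, return the indicators of $q$ distinct vertices.
> 2. Set $N=\mathrm{Vol}(H)$ and $\gamma=14\log(256N^6)$. Solve (4.1) within additive error $1/(8N^2)$.
> 3. Draw $s$ with probability $w(s)\|U_s\|^2$. Set $u=U_s/\|U_s\|$ and draw $\xi\sim\mathcal N(\sqrt\gamma\,u,I)$.
> 4. For each $i$, let $t$ be $s$ without its $i$th entry. Write $W=W^{i,t}$, and $u_e=W_e/\|W_e\|$ when $W_e\neq0$. Set
> $$p^i_e\propto\|W_e\|^2\exp\big(\sqrt\gamma\,\langle\xi,u_e\rangle\big),\qquad B_i=\{e:W_e\ne0,\ \langle u_e,u\rangle>1/\sqrt2\},$$
> where $p^i_e=0$ if $W_e=0$, and $p^i$ is scaled so that $|p^i|=1$.
> 5. Return $y^i=\overline{p^i\odot\mathbf 1_{B_i}}$ for $i=1,\dots,q$.

**Theorem 4.1.** *Let $H$ be connected and $2\le q\le n$. Tensor-Cluster runs in time $\mathrm{Vol}(H)^{O(q)}$ and returns nonzero vectors with disjoint supports. For an absolute constant $C$, with probability at least $1/2$,*

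$$\mu_q\le\max_i\frac{K(y^i)}{\langle d,y^i\rangle}\le Cq\log(\mathrm{Vol}(H))\,\mu_q .$$

*Consequently it approximates $\Lambda_q$ within a factor $O(q\log\mathrm{Vol}(H))$ for every $r\ge k$. With $q=2$, it approximates $\lambda_2$ within a factor $O(\sigma^{-1}\log\mathrm{Vol}(H))$ for every even $r>k$.*

*Proof.* The consequences follow from Theorem 3.5, Theorem 3.8, and Lemma 3.7(c). If step 1 returns, then $\mu_q=1$ and there is nothing to prove.

*Disjointness.* We have $s_i\in B_i$, so $y^i\ne0$. Let $e\in B_i$ and $f\in B_j$ with $i\ne j$. Obtain $s'$ from $s$ by putting $e$ in position $i$, obtain $s''$ by putting $f$ in position $j$, and obtain $s'''$ by doing both. The vectors $U_{s'}$ and $U_{s''}$ each make an angle less than $\pi/4$ with $U_s$. By constraint 3,

$$\langle U_{s'''},U_s\rangle=\langle U_{s'},U_{s''}\rangle>0.$$

So $U_{s'''}\ne0$, and constraint 2 gives $e\cap f=\emptyset$. The supports of the $y^i$ are therefore disjoint, which proves the first inequality.

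*Value of the relaxation.* All the quotients are at most 1, so we may assume $\mu_q\le1/2$. Since $H$ is connected, every cluster $F\ne E$ has a vertex with $0<d_F(v)<d(v)$. This vertex contributes at least $\log2$ to $h(F)\mathrm{Vol}(F)$. Hence $\eta_q\ge1-2^{-1/N}\ge1/(2N)$, and Theorem 3.5 gives

$$\mu_q\ge1/(8N^2). \tag{4.2}$$

By Lemma 3.3(b), there are $a^1,\dots,a^q\in\mathbb R^E_{\ge0}$, supported on disjoint clusters, with $|a^i|=1$ and $J(a^i)\le-\log(1-\mu_q)\le2\mu_q$. The scalars $U_s=\prod_i(a^i_{s_i})^{1/2}$ are feasible. The inequality

$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2,$$

together with the fact that the mean minimizes squared deviation, shows that for nonnegative scalars the second term of $\Phi$ is at most the first. This solution thus has value at most $2\sum_iJ(a^i)\le4q\mu_q$. By (4.2), the computed solution has $Z\le5q\mu_q$.

*Entropy after the observation.* Fix $i$, let $t$ be as in step 4, and let $v$ be a uniformly random vertex of $s_i$, independent of $\xi$ given $s$. By Bayes' rule, given $t$ and $\xi$, the pair $(s_i,v)$ equals a given incidence $(e,v_0)$ with probability $p^i_e$. Without conditioning, the triple $(t,s_i,v)$ equals $(t_0,e,v_0)$ with probability $w(t_0)\|W^{i,t_0}_e\|^2$. Writing $\mathsf H$ for Shannon entropy, we obtain

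$$
\begin{aligned}
\mathbb E\,J(p^i)&=\mathbb E\log d(v)-\mathsf H(s_i\mid v,t,\xi),\\
\sum_tw(t)\,\mathrm{Ent}\big((\|W^{i,t}_e\|^2)_e\big)&=\mathbb E\log d(v)-\mathsf H(s_i\mid v,t).
\end{aligned}
$$

The difference is the mutual information $\mathsf I(s_i;\xi\mid v,t)$. Choose a unit vector $c_{v,t}$ in the direction of $\overline W{}^{i,t}_v$, arbitrarily if this vector is zero. Mutual information is at most the average relative entropy to any reference law, and we take $\mathcal N(\sqrt\gamma\,c_{v,t},I)$. The triangle inequality gives $\|W_e\|\,\|u_e-c_{v,t}\|\le2\|W_e-\overline W_v\|$. Therefore

$$\mathsf I(s_i;\xi\mid v,t)\le\frac\gamma2\,\mathbb E\|u-c_{v,t}\|^2\le2\gamma\sum_tw(t)\sum_v\sum_{e\in E(v)}\|W^{i,t}_e-\overline W{}^{i,t}_v\|^2 .$$

Summing over $i$ yields

$$\mathbb E\sum_iJ(p^i)\le2\gamma Z\le10\gamma q\mu_q. \tag{4.3}$$

*Truncation.* Let $\delta_i=\sum_{e\notin B_i}|e|p^i_e$. Condition on $t$. Let $\pi_e=\mathbb P(s_i=e\mid t)$, and let $\psi_e$ be the density of $\mathcal N(\sqrt\gamma\,u_e,I)$. Call a pair $e,f$ *far* if $\langle u_e,u_f\rangle\le1/\sqrt2$. For far pairs,

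$$\int\sqrt{\psi_e\psi_f}=\exp\big(-\gamma\|u_e-u_f\|^2/8\big)\le\exp(-\gamma/14).$$

Since $(\sum_e\sqrt{\pi_e})^2\le m$, it follows that

$$\mathbb E[\delta_i\mid t]=\sum_{e,f\text{ far}}\int\frac{\pi_e\psi_e\,\pi_f\psi_f}{\sum_b\pi_b\psi_b}\le\sum_{e,f\text{ far}}\sqrt{\pi_e\pi_f}\int\sqrt{\psi_e\psi_f}\le m\exp(-\gamma/14).$$

Thus $\mathbb E\sum_i\delta_i\le1/(256N^4)$. By Markov's inequality and (4.3), with probability at least $1/2$ every $i$ satisfies

$$J(p^i)\le40\gamma q\mu_q\qquad\text{and}\qquad\delta_i\le1/(64N^4).$$

Fix such an outcome and drop the index $i$. Draw an incidence $(e,v)$ with probability $p_e$. Expanding the definition of $\mathrm{Ent}$ gives

$$\mathrm{Ent}(p\odot\mathbf 1_B)+\mathrm{Ent}(p\odot\mathbf 1_{E\setminus B})=\mathrm{Ent}(p)+\mathsf H(\mathbf 1_{e\in B}\mid v).$$

The last term is at most the binary entropy of $\delta$, which is at most $2\sqrt\delta$. Since $|p\odot\mathbf 1_B|=1-\delta\ge1/2$, we conclude from (4.2) that

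$$J(p\odot\mathbf 1_B)\le2J(p)+4\sqrt\delta\le(80\gamma q+4)\mu_q .$$

Lemma 3.3(a) completes the proof. ∎

If $H$ has $q$ disjoint hyperedges, we can apply Edge-Sweep to each $p^i\odot\mathbf 1_{B_i}$. By Lemma 3.4, with probability at least $1/2$ this gives $q$ disjoint clusters of geometric conductance $O\big(\sqrt{q\,\eta_q\log\mathrm{Vol}(H)}\big)$.

### 4.2. What the tensor detects

#### 4.2.1. Vertex cuts cannot replace geometric conductance

Hypergraph cuts are commonly scored by a cardinality-based penalty [25]. Let $c_\ell(j)\ge0$ be the cost of a hyperedge of size $\ell$ with $j$ vertices in $S$, where $c_\ell(0)=c_\ell(\ell)=0$. We assume neither symmetry nor submodularity. Define

$$\phi_c(S)=\frac{\sum_ec_{|e|}(|e\cap S|)}{\sum_{v\in S}d(v)},$$

and let $\phi_c$ be the minimum of $\max\{\phi_c(S_1),\phi_c(S_2)\}$ over disjoint nonempty $S_1,S_2$.

**Proposition 4.2.** *For every such penalty $c$, there is a sequence of connected uniform hypergraphs along which one of $\phi_c$ and $\eta_2$ tends to zero, while the other stays bounded away from zero. The same holds with $\eta_2$ replaced by $\Lambda_2$ at any orders $r\ge k$, or by $\lambda_2$ at any even orders $r\ge2k$.*

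*Proof.* Let $c_0=\inf_{0<j<\ell}c_\ell(j)/j$. If $c_0=0$, take two hyperedges of size $\ell$ that share $\ell-j$ vertices. Then $\eta_2=1$, while the two sets of unshared vertices give $\phi_c\le c_\ell(j)/j$.

If $c_0>0$, take disjoint hyperedges $e_1,e_2$ of size $k\ge3$ and vertices $v_i\in e_i$. Add $k$ hyperedges, each consisting of $v_1$, $v_2$, and $k-2$ new vertices. Then $\eta_2\le h(\{e_i\})=\log(k+1)/k$. Let $S_1,S_2$ be disjoint and nonempty. If one of them contains no hyperedge, it has $\phi_c(S_i)\ge c_0$. Otherwise, up to relabeling, $e_i$ is the only hyperedge inside $S_i$. The degrees in $S_i$ sum to at least $2k$, and only $k$ of these incidences lie in uncut hyperedges. So $\phi_c(S_i)\ge c_0/2$.

The last statement follows from Theorems 3.5 and 3.8. ∎

#### 4.2.2. The clique expansion loses a factor of the rank

It was observed in [2] that tensor centralities can distinguish hypergraphs with the same weighted clique expansion. For the second eigenvalue, the difference can be large.

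**Proposition 4.3.** *Let $k\ge4$ be a power of two. There are connected $k$-uniform hypergraphs $H_1,H_2$, with repeated hyperedges and volume at most $2k^4$, that have identical degrees and codegrees and satisfy*

$$\lambda_2(H_1)\le8/k,\qquad\lambda_2(H_2)\ge1/14$$

*at every even order $r\ge2k$.*

*Proof.* Let $V$ consist of two copies $V_1,V_2$ of the affine space over $\mathbb F_2$ with $k$ points. Each copy has $2(k-1)$ hyperplanes.

- $H_1$ has $(k-1)(k-2)^2$ copies of each of $V_1$ and $V_2$. It also has two copies of every union of a hyperplane of $V_1$ with a hyperplane of $V_2$.
- $H_2$ has $k-1$ copies of each of the $2k^2$ sets with one vertex on one side and $k-1$ vertices on the other.

Both hypergraphs have $2k^2(k-1)$ hyperedges. In both, the codegrees of the pairs in $V_1\times V_2$ sum to $2k^2(k-1)^2$. Both are invariant under invertible affine maps of each side and under exchanging the sides. This group is transitive on vertices, on pairs within a side, and on pairs across the sides. Hence all degrees and codegrees agree, and the common degree is $k^2(k-1)$.

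In $H_1$, the copies of $V_1$ and of $V_2$ form disjoint clusters with $\eta=1-(k-2)^2/k^2\le4/k$. In $H_2$, each of two disjoint clusters covers exactly $k$ vertices, so it consists of copies of a single set. Hence $\eta_2\ge1-1/k^2$. Apply Theorem 3.8. ∎

Any estimate of $\lambda_2$ computed from the weighted clique expansion therefore has approximation ratio $\Omega(k)$ on these hypergraphs. Theorem 4.1 achieves $O(\log k)$ on them.

#### 4.2.3. Higher eigenvalues do not count disjoint clusters

One might hope to replace $\widehat\eta_q$ by $\eta_q$ in the lower bound of Theorem 3.8, at the cost of a constant depending on $q$. This fails for every $q\ge3$. The construction adapts Bárány's proof of Kneser's conjecture [5].

**Proposition 4.4.** *For $k\ge q\ge3$, there is a connected $k$-uniform hypergraph with $\eta_3=1$ and $\lambda_q\le6q^2/k$ at every even order $r\ge k$.*

*Proof.* Start with vertices $1,\dots,3q-1$. For each $q$-subset $S$ of them, form a hyperedge $e_S$ from $S$ and $k-q$ new vertices. No three hyperedges are pairwise disjoint, so $\eta_3=1$. All degrees are at most $2^{3q}$, so $\eta(\{e_S\})\le h(\{e_S\})\le3q^2/k$.

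To a real polynomial $f$ of degree less than $q$, assign the vector with value $f(i)$ at vertex $i$ and value $f(\min S)$ at the new vertices of $e_S$. These vectors form a subspace of dimension $q$. If $f\ne0$, it is nonzero at $2q$ or more of the points $1,\dots,3q-1$, and it has the same sign at $q$ of them. The vector thus has constant nonzero sign on some $e_S$. Hence $\widehat\eta_q\le3q^2/k$, and Theorem 3.8 applies. ∎

#### 4.2.4. Blowups remove a parity obstruction

When $r=|e|$, changing the signs of two vertices of $e$ leaves $Q_e$ unchanged. Lemma 3.2(b) shows that repeated vertices remove this symmetry. Without them, the lower bound on $\lambda_2$ can fail.

**Proposition 4.5.** *For every $t\ge4$, there is a connected $4$-uniform hypergraph on $2t$ vertices with $\eta_2\ge1/2$ and $\lambda_2\le1/(t-1)$ at order $r=4$.*

*Proof.* Take $t$ disjoint pairs of vertices, and let the hyperedges be the unions of two pairs. One of any two disjoint clusters uses at most $t/2$ pairs. It has $d_F(v)\le d(v)/2$ for all $v$, so $\eta_2\ge1/2$.

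Let $x$ take the value $z_i$ on both vertices of the $i$th pair. The hyperedge on pairs $i$ and $j$ has $Q_e(x)=2(z_i^2-z_j^2)^2$. Let $z$ range over the one-dimensional skeleton of the cube $[-1,1]^t$. The resulting set of vectors is connected and symmetric, so it has genus at least 2. On this set, $Q(x)\le2(t-1)$ and $\sum_vd(v)x_v^4\ge2(t-1)^2$. ∎

At order $r=8$, the same hypergraphs have $\lambda_2\ge1/48$ by Theorem 3.8. The blowup construction, introduced to handle hyperedges of different sizes, is thus useful for uniform hypergraphs too.

## 5. Conclusion and future work

We showed that the normalized Laplacian tensor detects sets of hyperedges that retain, in geometric mean, most of the degree of their vertices. The resulting Cheeger inequalities have absolute constants for principal subtensors at all orders, and for the variational eigenvalues at even orders at least twice the rank. The same entropy formulation gives a logarithmic approximation algorithm for connected hypergraphs.

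Several questions remain. First, Tensor-Cluster solves a large convex program and is not meant to be practical. It would be useful to obtain its guarantee from the tensor times same vector operations of [2] alone. Second, we do not know whether the factor $\log\mathrm{Vol}(H)$ can be replaced by $\log k$, or whether $\lambda_q$ can be approximated comparably for $q\ge3$. Finally, our results concern $H$-eigenvalues. They supply the Cheeger inequality sought in [2], but do not analyze the least-squares CP decomposition used there. Whether that decomposition finds clusters of small geometric conductance is open.
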